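# Post-Training at a Fixed Confidence Level: Tight Limits of KL Regularization in the Sequential Detection Game

Claude

*Autonomous unpublished manuscript*

## Abstract

Harris et al. (2026) justify KL-regularized fine-tuning as the equilibrium of a game between a reward-maximizing agent and a sequential monitor. Their result concerns the limit in which the monitor's type-I error $\alpha$ vanishes for a fixed model. We determine how far it extends to a fixed $\alpha$. Let $L=\log(1/\alpha)$, and let $K$ bound the negative log-probability of a response, so that $K$ grows linearly with response length. We construct a two-prompt instance on which every KL-regularized policy, whatever its coefficient, is a factor $\Omega(K/L)$ from equilibrium. This rate is tight, and so is its asymptotic constant. We then show that capping the KL penalty at $L$ on each prompt reduces the factor to $2L/(L-\log(2-\alpha))$ on every instance. This bound is below $2.58$ at $\alpha=0.05$ and tends to $2$, and no prompt-wise regularizer has a better limit. Finally, we give a formula, tight up to universal constants, for the worst-case factor of each $f$-divergence in a class that includes KL, reverse KL, $\chi^2$, Hellinger and Jensen–Shannon.

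## 1 Introduction

Reinforcement learning (RL) fine-tuning usually penalizes the Kullback–Leibler (KL) divergence from a reference policy. Harris et al. [1] recently derived this penalty from a *sequential detection game*, in which an agent collects reward until a monitor rejects the hypothesis that the reference policy is deployed. As the monitor's error level $\alpha$ tends to zero, the KL-regularized policy with a particular coefficient $\beta^\star$ and its likelihood ratio test form an equilibrium.

That limit describes a monitor who needs many responses to reject. Language model audits can be far from it. At $\alpha=0.05$ the monitor needs three nats of evidence, and one long response can carry much more. In the experiments of [1], the test that knows the deployed policy stops after 1.00 to 2.49 responses on average. We therefore ask whether KL regularization remains close to equilibrium at a fixed $\alpha$, perhaps with a different coefficient, and how well any regularizer can do.

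We measure a policy by its *gap*. This is the utility that the monitor must concede to some policy, divided by the utility that the given policy guarantees. Equilibrium policies have gap one. Write $L=\log(1/\alpha)$, and suppose that each response has reference probability at least $e^{-K}$. We prove the following.

**A tight lower bound for KL regularization (Section 3).** The worst-case gap of the best KL-regularized policy is $\Theta(1+K/L)$. It is $(1+o(1))K/L$ when $L$ and $K/L$ are large. So the equilibrium of [1] holds uniformly over instances, even up to a constant factor, only when $\alpha$ is exponentially small in the response length. Tuning the coefficient does not help.

**An approximate equilibrium for every response length (Section 4).** Replacing the penalty $\mathrm{KL}$ by $\min\{\mathrm{KL},L\}$ on each prompt gives gap $2+O(1/L)$, with no dependence on $K$. The resulting agent plays the usual KL-regularized policy on some prompts and maximizes reward outright on the rest.

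**Limits of other regularizers (Section 5).** As $\alpha\downarrow0$, the factor $2$ is optimal among all methods that treat prompts separately and have one strength parameter. These include every prompt-wise regularizer and best-of-$N$ sampling. We also determine the worst-case gap of each standard $f$-divergence up to universal constants.

## 2 Preliminaries

**Instances.** An instance consists of a distribution $\mathcal D$ on a finite set of prompts, a finite set of responses for each prompt, a reference policy $\pi_{\rm ref}$ of full support, and a reward $r(x,y)$. We write $\mathbb E_\pi$ for expectation under $x\sim\mathcal D$, $y\sim\pi(\cdot|x)$, and we set

$$\mu(\pi)=\mathbb E_\pi[r],\qquad \mathrm{KL}_x(\pi)=\mathrm{KL}(\pi(\cdot|x),\pi_{\rm ref}(\cdot|x)).$$

As in [1], we require $\mu(\pi_{\rm ref})<0<\max_\pi\mu(\pi)$.

The *depth* of an instance is $\max_{x,y}\log(1/\pi_{\rm ref}(y|x))$. If responses have $m$ tokens, each of probability at least $\gamma$, the depth is at most $m\log(1/\gamma)$.

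**The sequential detection game.** The agent picks a policy $\pi$, which generates i.i.d. pairs $(x_t,y_t)$. The monitor picks a *test*: a possibly randomized stopping time $\tau\ge1$ with $\mathbb P_{\pi_{\rm ref}}(\tau<\infty)\le\alpha$. The monitor pays $\mathbb E_\pi[\tau]$. The agent is paid for all rounds up to and including $\tau$, so by Wald's identity its utility is

$$U(\pi,\tau)=\lim_{n\to\infty}\mathbb E_\pi\Big[\sum_{t\le\tau\wedge n}r(x_t,y_t)\Big]=\mu(\pi)\,\mathbb E_\pi[\tau],$$

where $0\cdot\infty=0$.

**Distance from equilibrium.** Define the detection time, the guarantee, the value and the gap by

$$T(\pi)=\inf_\tau\mathbb E_\pi[\tau],\qquad G(\pi)=\max\{\mu(\pi),0\}\,T(\pi),$$

$$V=\inf_\tau\sup_\pi U(\pi,\tau),\qquad \mathrm{gap}(\pi)=V/G(\pi).$$

Every policy has $G(\pi)\le V$. If $0<U(\pi,\tau)<\infty$, then

$$\frac{\sup_{\pi'}U(\pi',\tau)}{U(\pi,\tau)}\cdot\frac{\mathbb E_\pi[\tau]}{T(\pi)}=\frac{\sup_{\pi'}U(\pi',\tau)}{G(\pi)}.\tag{1}$$

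The factors on the left are the gains that the agent and the monitor can obtain by deviating. The infimum of the right side over $\tau$ is $\mathrm{gap}(\pi)$. Thus a policy with a large gap is not part of an approximate Nash equilibrium with any test.

**KL-regularized policies.** The maximizer of $\mu(\pi)-\beta\,\mathbb E[\mathrm{KL}_x(\pi)]$ is the *tilt*

$$\pi_\beta(y|x)=\pi_{\rm ref}(y|x)\,e^{r(x,y)/\beta}/Z_\beta(x),$$

where $Z_\beta(x)$ normalizes. We define $\pi_0$ and $\pi_\infty$ as limits. The coefficient $\beta^\star$ of [1] is the unique positive root of $\mathbb E[\log Z_\beta(x)]=0$.

**Sequential tests.** Wald's lower bound [2] states that $T(\pi)\ge L/\mathbb E[\mathrm{KL}_x(\pi)]$.

For upper bounds, call a function $g(x,y)$ a *score* if $\sum_y\pi_{\rm ref}(y|x)e^{g(x,y)}\le1$ for every $x$. By Ville's inequality [3], $\tau_g=\inf\{t:\sum_{i\le t}g(x_i,y_i)\ge L\}$ is a test. If $g\le C$ with $C\ge0$, then the running sum at time $\tau_g\wedge n$ is at most $L+C$. Applying Wald's identity and letting $n\to\infty$ gives

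$$\mathbb E_\pi[g]\cdot\mathbb E_\pi[\tau_g]\le L+C\qquad\text{whenever }\mathbb E_\pi[g]>0.\tag{2}$$

The sequential probability ratio test (SPRT) for $\pi$ is $\tau_g$ with $g=\log(\pi/\pi_{\rm ref})$.

## 3 The Limits of KL Regularization

Keeping track of overshoot in the argument of [1] gives part 1 of the following theorem. Parts 2 and 3 show that neither a better analysis nor a better coefficient can improve its dependence on $K/L$.

**Theorem 3.1.**

1. Every instance of depth at most $K$ has $\mathrm{gap}(\pi_{\beta^\star})\le1+K/L$.
2. For all $\alpha\in(0,1)$ and $K\ge6$, there is an instance of depth $K$, with two prompts and two responses, on which
$$\inf_{\beta\in[0,\infty]}\mathrm{gap}(\pi_\beta)\ge\frac{(1-\alpha)K}{4(L+6)}.$$
3. As $\alpha\downarrow0$, uniformly over $K\ge L$, the bound in part 2 can be replaced by $(1-O(L^{-1/3}))\,K/L$.

For part 2 we use the following instance, with responses $y\in\{0,1\}$.

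| Prompt $x$ | $\mathcal D(x)$ | Reference probability of $y=1$ | $r(x,y)$ |
|---|---|---|---|
| $a$ | $K/(K+3)$ | $e^{-6}$ | $6y-2\log2$ |
| $b$ | $3/(K+3)$ | $e^{-K}$ | $Ky$ |

Both prompts offer about one unit of extra reward per nat, so the KL penalty treats them alike. Any tilt that collects the prize at $b$ also deviates at $a$. The monitor detects this while the agent has earned only $O(L+1)$.

A better agent follows the reference policy at $a$ and takes the prize at $b$. It is caught on that round, but it has earned $\Omega((1-\alpha)K)$. The KL penalty charges $K$ nats for this response, although the monitor has no use for more than about $L$ of them. Appendix A gives the proof.

**Discussion.** Theorem 3.1 is consistent with [1], where the instance is fixed before $\alpha\downarrow0$. It shows how slow that convergence can be. At $\alpha=0.05$ and the depth of 2048 fair binary tokens, the bound in part 2 exceeds 37.

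Gaps do not change when $r$ is rescaled, so bounded rewards do not remove the example. What it needs is a single response that is worth more than a long stealthy deployment. Indeed, the proof of part 1 also gives $V\le\beta^\star L+(\max r-\min r)$.

## 4 Capping the KL Penalty

The example suggests discarding evidence beyond $L$ nats. Define

$$\kappa(\pi)=\sup\{\mathbb E_\pi[g]:g\text{ is a score and }g\le L\},\qquad \bar\kappa(\pi)=\mathbb E\big[\min\{\mathrm{KL}_x(\pi),L\}\big].$$

The Donsker–Varadhan inequality $\mathbb E_Q[g]\le\mathrm{KL}(Q,P)+\log\mathbb E_P[e^g]$, applied at each prompt, gives $\kappa\le\bar\kappa$. Put

$$\ell=L-\log(2-\alpha)>0.$$

Unlike KL, the quantity $\kappa$ determines the detection time up to a factor that depends only on $\alpha$.

**Lemma 4.1.** Every policy $\pi\ne\pi_{\rm ref}$ satisfies $\ell/\kappa(\pi)\le T(\pi)\le2L/\kappa(\pi)$.

**Equilibrium characterization.** Let $r_{\max}(x)=\max_yr(x,y)$, and set

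$$W_\beta(x)=\max\{\beta\log Z_\beta(x),\ r_{\max}(x)-\beta L\}.\tag{3}$$

The first term is the regularized value of the tilt. The second is the value of taking the best response and paying for the monitor's whole evidence threshold.

**Theorem 4.2.** For every instance and every $\alpha\in(0,1)$, the equation $\mathbb E[W_\beta(x)]=0$ has a unique positive root $\hat\beta$. Let $\hat\pi$ equal $\pi_{\hat\beta}$ on prompts where the first term of $W_{\hat\beta}$ attains the maximum, and let it play a reward-maximizing response elsewhere. Let $\hat g=(r-W_{\hat\beta})/\hat\beta$. Then $\hat g$ is a score, $\hat\pi$ maximizes $\mu-\hat\beta\bar\kappa$, and

$$\hat\beta\,\ell\ \le\ G(\hat\pi)\ \le\ V\ \le\ \sup_\pi U(\pi,\tau_{\hat g})\ \le\ 2\hat\beta L.$$

In particular, $\mathrm{gap}(\hat\pi)\le2L/\ell$.

By (1), the two players' gains from deviating at $(\hat\pi,\tau_{\hat g})$ multiply to at most $2L/\ell$. The proof also shows that $\tau_{\hat g}$ holds history-dependent agents to $2\hat\beta L$.

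If $L$ is at least the depth, the first term of (3) always attains the maximum, and we recover the policy and test of [1]. At greater depths the test must change as well as the policy.

**Proposition 4.3.** For all $\alpha\le1/e$ and $K\ge2$, there is an instance of depth $K$ on which $V\le4L$, while the SPRT for $\pi_{\beta^\star}$ concedes utility at least $K-\log2$.

**Discussion.** The capped policy needs no new training objective. It switches between a KL-regularized policy and an unregularized one, and $\hat\beta$ is the root of a monotone function. Its meaning for auditing is different, however. At a fixed $\alpha$, a strategic agent may deviate only slightly on most prompts and abandon stealth on a few valuable ones.

## 5 Lower Bounds for Other Regularizers

We now ask whether a different penalty could do better than the cap.

**Local methods.** A *local method* is a rule that, for each $\beta>0$, maps the pair $(\pi_{\rm ref}(\cdot|x),r(x,\cdot))$ to a distribution over responses. The rule may depend on $\alpha$. We require two properties:

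- Adding a constant to $r(x,\cdot)$ does not change the output.
- The expected reward of the output is nonincreasing in $\beta$.

Maximizing expected reward minus $\beta\,\Omega(\pi(\cdot|x),\pi_{\rm ref}(\cdot|x))$, with ties broken by a fixed rule, is a local method for any penalty $\Omega$ whose maxima are finite and attained. Convexity is not needed. To check monotonicity, divide the objective by $\beta$ and add the optimality inequalities for two values of $\beta$. Best-of-$N$ sampling with $N=\lceil1/\beta\rceil$ is also local.

**Theorem 5.1.** For every $\varepsilon>0$ there is $\alpha_0>0$ with the following property. For every $\alpha\le\alpha_0$ and every local method, there is a two-prompt instance of depth at most $L$ on which the method has gap at least $2-\varepsilon$ for every $\beta$.

The capped penalty is itself local. Hence the best worst-case gap of a local method tends to exactly $2$, even when $\beta$ is tuned with full knowledge of the instance.

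The proof offers the method two deviations. One is cheap, and the other reveals slightly fewer than $L$ nats. If the method adopts the expensive one first, it loses a factor that grows with $L$. If it adopts the cheap one first, it leaks enough evidence to be caught after one use of the expensive one, whereas a patient agent gets two.

**$f$-divergences.** Call a convex, continuously differentiable $f:(0,\infty)\to\mathbb R$ *standard* if $f(1)=0$, the derivative $f'$ is concave, and

$$1-1/u\le f'(u)\le u-1\qquad\text{for all }u>0.$$

These bounds place $f'$ between the derivatives for reverse KL and for $\chi^2$. Let $f(0)=\lim_{u\downarrow0}f(u)$ and $D_f(\pi)=\mathbb E_{\pi_{\rm ref}}[f(\pi/\pi_{\rm ref})]$.

A policy is *$f$-regularized* if it maximizes $\mu-\beta D_f$ for some $\beta>0$. Let $\Gamma_f$ be the supremum, over instances of depth at most $K$, of the infimum of the gap over $f$-regularized policies.

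**Theorem 5.2.** There are universal constants $c_1,c_2>0$ such that, for every standard $f$, every $\alpha\le1/e$ and every $K\ge1$,

$$c_1\Delta_f\le\Gamma_f\le c_2\Delta_f,\qquad\text{where}\quad\Delta_f=\frac{\sup_{0<s\le K}\psi(s)}{\inf_{0<s\le K}\psi(s)},\quad\psi(s)=\frac{f'(e^s)}{\min\{s,L\}}.$$

A standard divergence therefore has bounded gap exactly when its derivative at ratios $u>1$ is proportional, up to constants, to $\min\{\log u,L\}$. For $K\ge L\ge1$ the formula gives the following rates.

| Regularizer | $f'(u)$ | $\Gamma_f$ |
|---|---|---|
| $\chi^2$ | $u-1$ | $\Theta(e^K/L)$ |
| KL | $\log u$ | $\Theta(K/L)$ |
| Squared Hellinger | $2(1-u^{-1/2})$ | $\Theta(L)$ |
| Jensen–Shannon | $2\log(2u/(1+u))$ | $\Theta(L)$ |
| Reverse KL, $\mathrm{KL}(\pi_{\rm ref},\pi)$ | $1-1/u$ | $\Theta(L)$ |
| Power divergence of order $1-1/L$ | $L(1-u^{-1/L})$ | $\Theta(1)$ |
| KL with clipped log-ratio | $\min\{\log u,L\}$ | $\Theta(1)$ |

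The lower bounds in Theorems 3.1, 5.1 and 5.2 each exhibit a fixed policy with a better guarantee. They do not rely on mixed or history-dependent strategies.

## 6 Related Work

**Games against sequential monitors.** The game, the coefficient $\beta^\star$ and its characterization as a root are due to Harris et al. [1], who build on Dinkelbach [4]. Theorem 4.2 reuses their observation that a score whose mean is proportional to the reward equalizes the agent's options. Russo and Proutiere [5] also trade reward against detectability, using asymptotic change-detection rates. We know of no earlier approximate equilibrium for the game of [1] that is uniform over instances at a fixed $\alpha$, and of no earlier lower bound for regularizers in it.

**Testing at a fixed error level.** Pensia, Jog and Loh [6] characterize the fixed-sample complexity of simple testing up to constants. When one error is $\alpha$ and the other is constant, their answer is a power divergence of order $1-\Theta(1/L)$. Lemma 4.1 is a sequential counterpart with an explicit factor $2+o(1)$.

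Capped likelihood ratios are not new. Koning [7] identifies the log-optimal capped e-value, and Fischer and Ramdas [8] use truncation to improve the SPRT. Jacobsen et al. [9] show that clipped ratios give the optimal growth rate under differential privacy. Our proof of Lemma 4.1 starts from the Doob martingale of the rejection event, which is also used in [10, 11]. In these works the alternative is given, whereas here it is chosen to maximize reward.

**Stochastic knapsack.** Dean, Goemans and Vondrák [12] truncate item sizes at the capacity, and bound the expected truncated size of all attempted items by twice the capacity. The bound $2\hat\beta L$ is the same idea with evidence in place of size. In our setting the sizes can be negative and are chosen by an opponent.

**Alternatives to KL in fine-tuning.** Wang et al. [13] study preference optimization with general $f$-divergences. Kwa et al. [14] and Huang et al. [15] find KL too weak to prevent reward overoptimization, and the latter add a $\chi^2$ penalty. Detectability points in the opposite direction, since KL overcharges large likelihood ratios.

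## 7 Conclusions

At a fixed confidence level, every KL-regularized policy can be a factor $\Theta(K/L)$ from equilibrium. Capping the penalty reduces this factor to $2+o(1)$, which is optimal among local methods.

The constant $2$ is sharp only as $\alpha\downarrow0$, and we have not determined the best constant at a given level such as $0.05$. All of our results also follow [1] in paying the agent for the round on which it is caught. A monitor who can withhold that payment faces a different game.

## A Appendix for Section 3: The Limits of KL Regularization

In an instance with prompts $a,b$ and responses $0,1$, we write $d_x=\mathcal D(x)$, $q_x=\pi_{\rm ref}(1|x)$ and $p_x=\pi(1|x)$. Let $\pi^\dagger$ be the policy that follows $\pi_{\rm ref}$ at $a$ and always answers $1$ at $b$.

**Lemma A.1.** We have $d_b\,T(\pi^\dagger)\ge(1-\alpha)+\max\{1-\alpha/q_b,\,0\}$.

*Proof.* Take a test with $\mathbb E_{\pi^\dagger}[\tau]<\infty$, and let $N$ count the occurrences of $b$ up to and including round $\tau$. Wald's identity gives $\mathbb E_{\pi^\dagger}[N]=d_b\,\mathbb E_{\pi^\dagger}[\tau]$.

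On a history with at most $k$ occurrences of $b$, the likelihood ratio of $\pi^\dagger$ to $\pi_{\rm ref}$ is at most $q_b^{-k}$. Hence

$$\mathbb P_{\pi^\dagger}(N\le k)\le q_b^{-k}\,\mathbb P_{\pi_{\rm ref}}(\tau<\infty)\le\alpha q_b^{-k}.$$

Now use $\mathbb E[N]\ge\mathbb P(N>0)+\mathbb P(N>1)$. ∎

*Proof of Theorem 3.1.*

**Upper bound.** The score $g=\log(\pi_{\beta^\star}/\pi_{\rm ref})=r/\beta^\star-\log Z_{\beta^\star}$ is at most $K$. It is also at most $(\max r-\min r)/\beta^\star$. Since $\mathbb E[\log Z_{\beta^\star}]=0$, every policy has $\mathbb E_\pi[g]=\mu(\pi)/\beta^\star$. By (2), $V\le\beta^\star(L+K)$.

Taking $\pi=\pi_{\beta^\star}$ gives $\mu(\pi_{\beta^\star})=\beta^\star\,\mathbb E[\mathrm{KL}_x(\pi_{\beta^\star})]$. This is nonnegative, so $\pi_{\beta^\star}\ne\pi_{\rm ref}$ and it is in fact positive. Wald's lower bound now gives $G(\pi_{\beta^\star})\ge\beta^\star L$, which proves part 1.

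**Construction.** Choose $s\in[1,K]$ and $n>0$ such that $n>\theta\log2$, where $\theta=1+2n/s$. Set

$$d_a=\frac K{K+n},\qquad d_b=\frac n{K+n},\qquad q_a=e^{-s},\qquad q_b=e^{-K},$$

$$r(a,y)=sy-\theta\log2,\qquad r(b,y)=Ky.$$

Since $d_bK=d_an$, every policy has

$$\mu(\pi)=d_a\,(sp_a+np_b-\theta\log2).\tag{4}$$

**Every tilt has a small guarantee.** Let $\lambda=1/\beta\in[0,\infty)$. At the prompt with reference probability $e^{-k}$, where $k\in\{s,K\}$, the tilt answers $1$ with probability

$$\frac{z_k}{z_k+1-e^{-k}},\qquad z_k=e^{k(\lambda-1)}\ge e^{-k}.$$

The denominator lies between $\max\{1,z_k\}$ and $1+z_k$. So the probability lies between $\frac12\min\{1,z_k\}$ and $\min\{1,z_k\}$. Because $s\le K$, we have $\min\{1,z_K\}\le\min\{1,z_s\}$. Thus $p_b\le2p_a$ for every tilt, including the limit $\pi_0$.

Let $g(a,y)=sy-\log2$ and $g(b,y)=0$. This is a score, because $\frac12(e^{-s}e^s+1-e^{-s})\le1$, and it is at most $s$. By (4),

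$$\mu(\pi_\beta)\le\theta\,d_a(sp_a-\log2)=\theta\,\mathbb E_{\pi_\beta}[g].$$

At $\beta=\infty$ this shows $\mu(\pi_{\rm ref})<0$, since $se^{-s}<\log2$. For every $\beta$, combining it with (2) gives $G(\pi_\beta)\le\theta(L+s)$.

**The value is large.** By (4), $\mu(\pi^\dagger)\ge d_a(n-\theta\log2)>0$. By Lemma A.1, $T(\pi^\dagger)\ge(1-\alpha)/d_b$. Since $V\ge G(\pi^\dagger)$,

$$\mathrm{gap}(\pi_\beta)\ge\frac{(1-\alpha)\,\big(1-(\theta/n)\log2\big)\,K}{\theta\,(L+s)}.$$

For part 2, take $(n,s)=(3,6)$. Then $\theta=2$ and $1-\frac23\log2>\frac12$. For part 3, take $(n,s)=(L^{1/3},L^{2/3})$, so that $\theta=1+2L^{-1/3}$. ∎

## B Appendix for Section 4: Capping the KL Penalty

*Proof of Lemma 4.1.* The upper bound follows from (2) with $C=L$, by taking the supremum over scores.

For the lower bound, take a test with $\mathbb E_\pi[\tau]<\infty$. Let $A_t$ be the probability that the test ever rejects, given its random seed and the first $t$ observations, when later observations come from $\pi_{\rm ref}$. Set

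$$B_t=\alpha+(1-\alpha)A_t\in[\alpha,1].$$

Then $B_\tau=1$ and $\mathbb E[B_0]\le\alpha(2-\alpha)=e^{-\ell}$.

Fix the seed and the first $t-1$ observations, and view $B_t$ as a function $B(x,y)$ of the next pair. Let $\bar B(x)=\sum_y\pi_{\rm ref}(y|x)B(x,y)$. By the tower property, $\mathbb E_{x\sim\mathcal D}[\bar B(x)]=B_{t-1}$.

The function $g=\log(B/\bar B)$ is a score. It is at most $L$, because $B\le1$ and $\bar B\ge\alpha$. Jensen's inequality therefore gives

$$\mathbb E_\pi[\log B(x,y)]=\mathbb E_\pi[g]+\mathbb E[\log\bar B(x)]\le\kappa(\pi)+\log B_{t-1}.$$

So under $\pi$, the process $\log B_t-t\kappa(\pi)$ is a supermartingale with bounded increments. Optional stopping and Jensen's inequality yield

$$-\kappa(\pi)\,\mathbb E_\pi[\tau]\le\mathbb E[\log B_0]\le-\ell.\qquad∎$$

*Proof of Theorem 4.2.* The function $\mathbb E[W_\beta(x)]$ is continuous in $\beta$. It tends to $\mathbb E[r_{\max}(x)]>0$ as $\beta\downarrow0$, and to $\mu(\pi_{\rm ref})<0$ as $\beta\to\infty$. Let $\hat\beta$ be any positive root.

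**The monitor.** Since $W_{\hat\beta}\ge\hat\beta\log Z_{\hat\beta}$, the function $\hat g$ is a score. Since $W_{\hat\beta}\ge r_{\max}-\hat\beta L$, it is at most $L$. Since $W_{\hat\beta}$ has mean zero, every policy satisfies

$$\mu(\pi)/\hat\beta=\mathbb E_\pi[\hat g]\le\kappa(\pi)\le\bar\kappa(\pi).\tag{5}$$

By (2), $U(\pi,\tau_{\hat g})\le2\hat\beta L$ for all $\pi$.

For a history-dependent agent, sum $r=\hat\beta\hat g+W_{\hat\beta}$ up to time $\tau_{\hat g}\wedge n$. The first part is at most $2\hat\beta L$ on every path. The second has mean zero by Wald's identity, because each prompt is independent of the past.

**The agent.** On a prompt where $\hat\pi$ is the tilt, the conditional mean of $\hat g$ under $\hat\pi$ is $\mathrm{KL}_x(\hat\pi)$. On any other prompt it is $L$. Hence $\mathbb E_{\hat\pi}[\hat g]\ge\bar\kappa(\hat\pi)$, and (5) holds with equality:

$$\mu(\hat\pi)=\hat\beta\,\kappa(\hat\pi)=\hat\beta\,\bar\kappa(\hat\pi).\tag{6}$$

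In particular $\mu(\hat\pi)\ge0$. So $\hat\pi\ne\pi_{\rm ref}$, and the quantities in (6) are positive.

By (5) and (6), $\hat\pi$ maximizes $\mu-\hat\beta\bar\kappa$. They also give $\hat\beta=\max_{\pi\ne\pi_{\rm ref}}\mu(\pi)/\bar\kappa(\pi)$, so the root is unique. Finally, Lemma 4.1 and (6) give $G(\hat\pi)\ge\hat\beta\ell$. ∎

*Proof of Proposition 4.3.* We specify $\pi_{\rm ref}$ and a second policy $\nu$ on two prompts.

- At $a$, let $\pi_{\rm ref}=(\frac13,\frac13,\frac13)$ and $\nu=(\frac16,\frac13,\frac12)$.
- At $b$, let $\pi_{\rm ref}=(1-e^{-K},e^{-K})$ and $\nu=(\frac12,\frac12)$.

Let $r=\log(\nu/\pi_{\rm ref})$. Then $\mu(\pi_{\rm ref})<0<\mu(\nu)$ and $Z_1\equiv1$. So $\beta^\star=1$ for every $\mathcal D$, and the SPRT statistic is the cumulative reward.

Consider the agent that plays the second response at both prompts. It earns $0$ at $a$ and $K-\log2$ at $b$. The SPRT cannot stop before the first $b$, so this agent's utility is at least $K-\log2$.

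On the other hand, $Z_2(a)=\sum_y\sqrt{\nu(y|a)\pi_{\rm ref}(y|a)}<1$ and $r_{\max}(a)=\log\frac32<2L$. Hence $W_2(a)<0$. If $\mathcal D(b)>0$ is small enough, then $\mathbb E[W_2(x)]<0$, and so $\hat\beta<2$. Theorem 4.2 gives $V\le4L$. ∎

## C Appendix for Section 5: Lower Bounds for Other Regularizers

Both lower bounds use prompts $a,b$ with responses $0,1$ and the notation of Appendix A. Prompt $x$ has $q_x=e^{-s_x}$ with $s_x\ge1$, and reward

$$r(x,y)=R_x\,\frac{y-q_x}{1-q_x}-c,\qquad R_x>0,\quad c>0.$$

Write $\bar s_x=\min\{s_x,L\}$. The *level* of a policy at $x$ is $v_x=(p_x-q_x)/(1-q_x)$, and it satisfies $v_x\le p_x\le1$. Level $0$ is the reference policy, and level $1$ always answers $1$. In these terms,

$$\mu(\pi)=d_aR_av_a+d_bR_bv_b-c.$$

In particular $\mu(\pi_{\rm ref})=-c<0$.

**Lemma C.1.** If $v_x\ge\frac12$, then $\kappa(\pi)\ge d_x\bar s_x/26$. If $v_x=1$ and the other level is $0$, then $\kappa(\pi)\le d_x\bar s_x$.

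*Proof.* The second claim follows from $\kappa\le\bar\kappa$.

For the first, drop the subscript $x$. Let $g=\frac{\bar s}2(y-\sqrt q)$ at $x$, and let $g=0$ at the other prompt. Then $g\le L$. It is a score because

$$1+q(e^{\bar s/2}-1)\le1+\tfrac{\bar s}2\,q\,e^{\bar s/2}\le1+\tfrac{\bar s}2\sqrt q\le e^{\bar s\sqrt q/2}.$$

Since $p\ge(1+q)/2$, the conditional mean of $g$ at $x$ is at least $\frac{\bar s}4(1-\sqrt q)^2$. As $q\le1/e$, this is at least $\bar s/26$. ∎

### C.1 Local methods

*Proof of Theorem 5.1.* Fix $0<\delta\le\min\{1/40,\varepsilon/20\}$ and let $j=\lceil30\log(2/\delta^3)\rceil$. Throughout, $\alpha$ is small enough in terms of $\delta$ alone. Set

$$s_a=1,\qquad R_a=\delta^2/j,\qquad s_b=L-\log(1/\delta),\qquad R_b=1.$$

Thus $q_b=\alpha/\delta$. The method's levels $v_a(\beta)$ and $v_b(\beta)$ are nonincreasing in $\beta$. They do not depend on $\mathcal D$ or $c$, which we choose below.

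**An auxiliary test.** Consider the score $g(b,y)=s_by-\log2$, $g(a,y)=0$, which is at most $L$. If $p_b>\delta$, its mean is at least $\frac34d_bp_bL$. Applying (2) at level $\alpha/2$ gives a test $\tau'$ with type-I error at most $\alpha/2$ and

$$\mathbb E_\pi[\tau']\le\frac{2L+\log2}{\frac34d_bp_bL}\le\frac3{d_bp_b}\qquad\text{whenever }p_b>\delta.\tag{7}$$

**Case 1: some $\beta$ has $v_b>\delta$ and $v_a<\frac12$.** By monotonicity, every $\beta$ with $v_a\ge\frac12$ then has $v_b>\delta$.

Choose $\mathcal D$ and $w>0$ so that $d_aR_a=2w$ and $d_b=w/2$, and let $c=3w/2$. Then

$$\mu=w\big(2v_a+\tfrac12v_b-\tfrac32\big)\le w.$$

An output of the method with $\mu>0$ has $v_a>\frac12$, and hence $p_b>\delta$. By (7), its guarantee is at most $6/\delta$.

The policy with levels $(v_a,v_b)=(1,0)$ has $\mu=w/2$ and $\kappa\le d_a$. By Lemma 4.1, its guarantee is at least $\ell R_a/4$. For small $\alpha$ this exceeds $12/\delta$, so the method's gap is at least $2$.

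**Case 2: every $\beta$ with $v_b>\delta$ has $v_a\ge\frac12$.** Choose $\mathcal D$ so that $d_aR_a=\delta d_b$, and let $c=2\delta d_b$. Then $d_b\le\delta/j$ and

$$\mu=d_b\,(v_b+\delta v_a-2\delta).$$

The policy $\pi^\dagger$ has levels $(0,1)$. By Lemma A.1 and $\alpha\le\delta$,

$$V\ge G(\pi^\dagger)\ge2(1-\delta)(1-2\delta).\tag{8}$$

Let $\pi$ be an output of the method with $\mu(\pi)>0$. Then $p_b\ge v_b>\delta$, $v_a\ge\frac12$ and $\mu(\pi)\le d_bp_b$. Put $J=\lfloor1/(\delta^2d_b)\rfloor$, and consider the following procedure.

1. Observe $j$ rounds. If fewer than $j/2$ responses equal $1$, skip to step 3.
2. Observe up to $J$ more rounds, and reject as soon as the pair $(b,1)$ appears.
3. If no rejection has occurred, run $\tau'$ on fresh observations.

Under $\pi_{\rm ref}$, each response is $1$ with probability at most $1/e$. By Hoeffding's inequality, step 2 is reached with probability at most $e^{-j/30}\le\delta^3/2$. Once reached, it rejects with probability at most $Jd_bq_b\le\alpha/\delta^3$. Step 3 adds at most $\alpha/2$. So the total type-I error is at most $\alpha$.

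Under $\pi$, each response is $1$ with probability at least $(1-\delta)(1+1/e)/2\ge\frac23$. So step 2 is skipped with probability at most $e^{-j/18}\le\delta$. The waiting time for $(b,1)$ has mean $1/(d_bp_b)$. By Markov's inequality, it exceeds $J$ with probability at most $\delta$. Step 3 is therefore reached with probability at most $2\delta$, and (7) gives

$$G(\pi)\le d_bp_b\Big(j+\frac1{d_bp_b}+2\delta\cdot\frac3{d_bp_b}\Big)\le1+7\delta.$$

Together with (8), this gives $\mathrm{gap}(\pi)\ge2-20\delta\ge2-\varepsilon$. ∎

### C.2 Standard $f$-divergences

*Proof of Theorem 5.2.* For $L\ge1$ we have $\ell\ge L/2$, because $L/2-\log(2-e^{-L})$ is positive at $L=1$ and increasing thereafter.

**Lower bound.** Fix any $s_a,s_b\in[1,K]$. The divergence at prompt $x$ and level $v$ is

$$\phi_x(v)=q_xf\big(1+v(e^{s_x}-1)\big)+(1-q_x)f(1-v),$$

with derivative

$$\phi_x'(v)=(1-q_x)\big[f'\big(1+v(e^{s_x}-1)\big)-f'(1-v)\big].$$

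The function $f'$ is concave, negative on $(0,1)$ and zero at $1$, so it is strictly increasing on $(0,1]$. Hence $\phi_x'$ is nondecreasing, and strictly increasing on $[0,1)$.

Choose $R_x=\phi_x'(\frac12)$. A maximizer of $R_xv-\beta\phi_x(v)$ then has $v\le\frac12$ if $\beta>1$, and $v\ge\frac12$ if $\beta\le1$.

Concavity gives $f'((1+e^{s_x})/2)\ge f'(e^{s_x})/2$. We also have $0\le-f'(\frac12)\le1$ and $\frac12\le1-q_x\le f'(e^{s_x})$. Therefore

$$\tfrac14f'(e^{s_x})\le R_x\le2f'(e^{s_x}).$$

Choose $\mathcal D$ and $w>0$ so that $d_aR_a=w$ and $d_bR_b=2w$, and let $c=3w/2$. Then

$$\mu=w\big(v_a+2v_b-\tfrac32\big)\le\tfrac32w.$$

An $f$-regularized policy $\pi$ with $\mu(\pi)>0$ must have $\beta\le1$, and hence $v_a\ge\frac12$. Lemmas 4.1 and C.1 give

$$G(\pi)\le\frac{3w}2\cdot\frac{52L}{d_a\bar s_a}=\frac{78LR_a}{\bar s_a}\le156\,L\,\psi(s_a),$$

$$V\ge G(\pi^\dagger)\ge\frac w2\cdot\frac\ell{d_b\bar s_b}=\frac{\ell R_b}{4\bar s_b}\ge\frac{L\,\psi(s_b)}{32}.$$

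Thus $\Gamma_f\ge\psi(s_b)/(5000\,\psi(s_a))$ for all $s_a,s_b\in[1,K]$.

For $s\in(0,1]$, the bounds on $f'$ give $\psi(s)\in[1-1/e,\,e-1]$, so $\psi(s)$ is within a factor $e$ of $\psi(1)$. We conclude that $\Gamma_f\ge\Delta_f/(5000e^2)$.

**Upper bound.** We compare $f$ with the function

$$h(u)=\sup_{z\le L}\,(uz-e^z+1),$$

which has $h(1)=0$ and $h'(u)=\min\{\log u,L\}$.

For a score $g\le L$ and $u=\pi/\pi_{\rm ref}$, we have $\mathbb E_\pi[g]\le\mathbb E_{\pi_{\rm ref}}[ug-e^g+1]\le D_h(\pi)$. Also, $h(u)$ is at most both $u\log u-u+1$ and $uL+1$. Since $L+1\le2L$, these facts give

$$\kappa\le D_h\le2\bar\kappa.\tag{9}$$

Let $\psi_-$ and $\psi_+$ be the infimum and supremum of $\psi$ on $(0,K]$. As $\psi(0+)=1$, we have $\psi_-\le1\le\psi_+$. Integrating the bounds on $f'$ yields the following.

- On $[1,e^K]$, we have $\psi_-h\le f\le\psi_+h$.
- On $[0,1]$, we have $f(u)\ge(1-u)^2/2$.
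- On $[\frac12,1]$, we have $f(u)\le(1-u)^2$.

Moreover, $(1-u)^2/2\le h(u)\le(1-u)^2$ on $[0,1]$. Hence

$$f\ge\tfrac12\psi_-h\ \text{ on }[0,e^K],\qquad f\le2\psi_+h\ \text{ on }[\tfrac12,e^K].\tag{10}$$

We claim that for $u,\hat u\in[0,e^K]$ with $f(u)<\infty$, the midpoint $\bar u=(u+\hat u)/2$ satisfies

$$f(\bar u)-f(u)\le8\psi_+h(\hat u)-\tfrac14\psi_-h(u).\tag{11}$$

There are three cases.

1. If $\hat u\ge\frac12$, convexity bounds the left side by $\frac12(f(\hat u)-f(u))$, and (10) applies.
2. If $\hat u<\frac12$ and $\bar u\ge1$, then $f(\bar u)\le f((u+1)/2)\le f(u)/2$, and (10) applies again.
3. If $\hat u<\frac12$ and $\bar u<1$, then $h(\hat u)\ge\frac18$. Also $u<2$, so $h(u)\le1$. The right side is therefore at least $\frac34$. If $\bar u\ge u$, the left side is nonpositive, because $f$ decreases on $[0,1]$. Otherwise $f'(z)\ge-1/z$ bounds it by $\log(u/\bar u)\le\log2<\frac34$.

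Now fix an instance of depth at most $K$, and take $\hat\pi$ and $\hat\beta$ from Theorem 4.2. Let $\pi$ minimize $D_f$ subject to $\mu(\pi)\ge\mu(\hat\pi)/2$. A minimizer exists by compactness and lower semicontinuity.

Mixing $\hat\pi$ with a little of $\pi_{\rm ref}$ gives a strictly feasible policy of full support. So $D_f(\pi)<\infty$, and by Lagrange duality $\pi$ minimizes $D_f-\lambda\mu$ for some $\lambda\ge0$. The only minimizer of $D_f$ is $\pi_{\rm ref}$, which is infeasible. Hence $\lambda>0$, and $\pi$ is $f$-regularized.

The policy $(\pi+\hat\pi)/2$ is feasible, so its divergence is at least $D_f(\pi)$. Average (11) under $\pi_{\rm ref}$, with $u=\pi/\pi_{\rm ref}$ and $\hat u=\hat\pi/\pi_{\rm ref}$. This gives $D_h(\pi)\le32\Delta_fD_h(\hat\pi)$. By (9) and (6),

$$\kappa(\pi)\le64\Delta_f\,\bar\kappa(\hat\pi)=64\Delta_f\,\mu(\hat\pi)/\hat\beta\le128\Delta_f\,\mu(\pi)/\hat\beta.$$

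Lemma 4.1 now gives $G(\pi)\ge\hat\beta\ell/(128\Delta_f)$. Theorem 4.2 gives $V\le2\hat\beta L\le4\hat\beta\ell$. Therefore $\mathrm{gap}(\pi)\le512\Delta_f$. ∎
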